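\documentclass{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{geometry}
\usepackage{natbib}

\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\ind}{\mathbf{1}}
\newcommand{\err}{\mathcal{E}}
\newtheorem{thm}{Theorem}
\newtheorem{cor}{Corollary}
\newtheorem{prop}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{defn}{Definition}
\newtheorem{assumption}{Assumption}

\title{The Least Risk of War: Renegotiation when Stochastic Armaments are Almost Known}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
This paper asks how much war remains unavoidable when a government and a rebel group can renegotiate after a shock to armaments. The rebels observe the shock, and the government privately observes it with noise of scale $\sigma$. For smooth positive shock densities on an interval and a class of log-concave noise distributions, we find the exact asymptotics, as $\sigma\to0$, of the least probability of war over all negotiation protocols. With normal noise it is an explicit constant times $\sigma/\sqrt{2\log(1/\sigma)}$. The constant is positive exactly when no fixed transfer guarantees peace, and the power to enforce settlements does not lower it. Making the same signal public makes war exponentially rare. We also bound the least probability of war by a multiple of the groups' mean estimation error, without distributional assumptions. This bound needs no enforcement if the rebels know their strength. With enforcement it holds for arbitrary finite signals on both sides.
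\end{abstract}

\section{Introduction}\label{sec:intro}
A peace settlement lasts only while it reflects the balance of military power, and that balance moves. \citet{taylor} studies a government which divides a country's resources before a shock to the rebels' arms is realised. She shows that once the range of the shock is large enough, no division is acceptable to both groups in every state: there is no \emph{peace-guaranteeing transfer}. She proposes two remedies, better monitoring of armaments and better opportunities to renegotiate. Neither is part of her model.

If the shock is commonly observed, renegotiation removes war altogether. But governments usually learn about their opponents from intelligence, which is imperfect and private. The rebels can then overstate their strength, and the government can understate what it has learned. This raises two questions. How much war remains when monitoring is good and negotiations are designed as well as possible? And what determines that amount?

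To answer them we keep Taylor's payoffs, allow general shock distributions and contest success functions, and give the government a private signal with noise of scale $\sigma$. We minimise the probability of war over all equilibria of all negotiation protocols, including those with a mediator or an arbitrator.

Our main result solves this problem to first order as $\sigma\to0$. Suppose that the shock has a smooth positive density $f$ on an interval, that the noise is normal, and that no peace-guaranteeing transfer exists. Then the least probability of war is asymptotic to
\begin{equation}\label{eq:intro}
\frac{\sigma}{\sqrt{2\log(1/\sigma)}}\cdot\frac{1}{1-\alpha}\int_{\beta_R^-}^{\beta_G^+}\ \min_{\theta\in A(\beta)}f(\theta)\,d\beta .
\end{equation}
Here $1-\alpha$ is the share of resources destroyed by war, and $A(\beta)$ is the set of shocks at which both groups would accept a government share of $\beta$. The interval $[\beta_R^-,\beta_G^+]$ is the gap by which a peace-guaranteeing transfer fails to exist. For the other noise distributions that we cover, only the first factor changes. The thresholds which Taylor derives for a rigid treaty therefore also govern the best flexible one.

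The lower bound behind \eqref{eq:intro} applies even when settlements are enforced, while our protocol leaves both groups free to fight after seeing the settlement. So enforcement has no first-order value. Publicity has a great deal: if the treaty can be indexed to the same normal signal, the probability of war is exponentially small in $1/\sigma^2$.

Our second result drops the distributional assumptions. The least probability of war is at most a constant times the groups' mean error in estimating the balance of power, where error is measured against their pooled information. The constant depends only on $\alpha$. We prove this without enforcement when the rebels know the shock. With enforcement we prove it for arbitrary finite signals on both sides, whatever higher-order beliefs they induce.

\emph{Literature Review:} Private information is a standard rationalist explanation of war \citep{fearon}. \citet{bw} and \citet{fr09,fr11} use mechanism design to ask when any protocol can rule war out, and \citet{cj} show that veto rights cause inefficiency even with correlated types. The closest results to ours are those of \citet{vdl} and \citet{knpw}. They observe that a two-party mechanism which never destroys surplus is a zero-sum game, so that under full support interim payoffs cannot depend on types. Correlation therefore does not restore efficiency in the way that \citet{cm} might suggest. \citet{ly} obtain a related impossibility when information is costly. These results concern exact efficiency. We measure the smallest departure from it, and Lemma~\ref{lem:bets} below is a local and approximate form of the zero-sum argument.

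\citet{hms} compute the least probability of war with two independent types per side, and find that mediation does as well as arbitration. Theorem~\ref{thm:main} gives an asymptotic counterpart with a continuum of correlated types. We know of no earlier sharp rate, with its constant, for the best two-party protocol as private signals become precise.

Our payoffs are also those of a lemons market with constant gains from trade. \citet{carroll} bounds losses across information structures for a fixed trade, \citet{bd} design informationally robust mechanisms, and \citet{dobzinski} study welfare approximation with independent signals. \citet{mp} obtain approximate efficiency in exchange economies whose agents are informationally small. Theorem~\ref{thm:robust} is in the spirit of their result, and gives a linear rate that is uniform over information structures. The proof of its second part combines the smoothed demand game of \citet{nash} (see also \citealp{carlsson}), the critical path argument of \citet{km}, and a sum of local deviations like that of \citet{bd}.

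Section~\ref{sec:model} sets out the model, Section~\ref{sec:results} states and explains the results, and Section~\ref{sec:conclusion} lists what remains open. All proofs are in the Appendix.

\section{Model}\label{sec:model}
\subsection{Model Description}
\noindent\emph{Set Up:} A government, $G$, and rebels, $R$, are risk neutral and share resources of value $1$. In peace the government keeps $\beta\in[0,1]$ and the rebels receive the transfer $t=1-\beta$. War leaves resources of value $\alpha\in(0,1)$ to the winner. We write $c=1-\alpha$ for its cost.

\vspace{1ex}\noindent\emph{Armaments:} The rebels' arms receive a shock $\theta\in\Theta=[\underline a,\overline a]$. Their expected payoff from war is $h(\theta)\in(0,\alpha)$, and the government's is $\alpha-h(\theta)$. Taylor's logit contest, with initial arms $y_G$ and $y_R$, has $h(\theta)=\alpha/(1+e^{y_G-y_R-\theta})$. A group's \emph{surplus} is its payoff minus its war payoff. A transfer $t$ gives the rebels surplus $t-h(\theta)$ and the government surplus $h(\theta)+c-t$.

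\vspace{1ex}\noindent\emph{Timing:}
\begin{enumerate}
\item A protocol is fixed.
\item The shock is realised and each group receives a private signal.
\item The groups play the protocol, which ends in a transfer or in war.
\end{enumerate}

\noindent\emph{Protocols:} A \emph{protocol} is any game with these outcomes in which each group has a strategy that ensures war. It may involve a third party who commits to random rules, but who has no information or resources of its own. In particular, the groups may submit to binding arbitration. A protocol is \emph{self-enforcing} if it ends by announcing a transfer, after which each group accepts or fights, and peace requires both to accept.

\begin{defn}
$W^*$ is the infimum of the probability of war over all Bayesian Nash equilibria of all protocols. $W^{se}$ is the same infimum over self-enforcing protocols. Thus $W^*\le W^{se}$.
\end{defn}

\noindent\emph{Intelligence:} Except in Section~\ref{sec:robust}, the rebels observe $\theta$ and the government observes $s=\theta-\sigma Z$. The noise $Z$ is independent of $\theta$ and has density $g$. Write $T(z)=\Prob(Z>z)$ and $\psi=-g'/g$, using right derivatives.

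\begin{assumption}\label{ass:shock}
The shock has a density $f$. Both $f$ and $h$ are continuously differentiable on $\Theta$, with $f>0$ and $h'>0$.
\end{assumption}

\begin{assumption}\label{ass:noise}
The density $g$ is positive and log-concave on $\R$, with a mode at zero. Its Fourier transform has no real zero, and $\psi(z)T(z)/g(z)\to1$ as $z\to\infty$.
\end{assumption}

\subsection{Discussion}
Assumption~\ref{ass:noise} covers normal, logistic and Laplace noise. The condition on the Fourier transform is the usual identification condition for additive noise, and the limit is the von Mises regularity condition on the tail.

Total welfare is $1-c\,\Prob(\text{war})$, so minimising war is the same as maximising welfare. We do not model who chooses the protocol. We require only that each group can refuse it and fight. Even in a self-enforcing protocol the rules of the talks are respected, so the groups cannot reopen talks which have ended.

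\section{Results}\label{sec:results}
We first find the least probability of war under precise intelligence, and then compare private intelligence with public inspection. Finally we turn to general information.

\subsection{How Much War Survives Renegotiation}\label{sec:main}
If the shock were known, both groups would accept the share $\beta$ exactly when $\theta$ lies in
\[
A(\beta)=\{\theta\in\Theta:\ \alpha-h(\theta)\le\beta\le1-h(\theta)\}.
\]
In Taylor's notation, the government accepts $\beta$ at every shock if $\beta\ge\beta_G^+=\alpha-h(\underline a)$. The rebels do so if $\beta\le\beta_R^-=1-h(\overline a)$. When $\beta_G^+\le\beta_R^-$, a fixed transfer guarantees peace and $W^*=W^{se}=0$. Otherwise define
\begin{equation}\label{eq:Lambda}
\Lambda=\int_{\beta_R^-}^{\beta_G^+}\ \min_{\theta\in A(\beta)}f(\theta)\,d\beta>0 .
\end{equation}

For $0<y<g(0)$, let $k(y)$ be the positive solution of $g(k)=y$, and let
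\[
\rho(y)=T(k(y)).
\]
As $\sigma\to0$, $\rho(\sigma)\sim\sigma/\sqrt{2\log(1/\sigma)}$ for standard normal noise, and $\rho(\sigma)\sim\sigma$ for standard logistic or Laplace noise.

\begin{thm}\label{thm:main}
Suppose that Assumptions \ref{ass:shock} and \ref{ass:noise} hold and that $\beta_G^+>\beta_R^-$. Then
\[
\lim_{\sigma\to0}\frac{W^*(\sigma)}{\rho(\sigma)}=\lim_{\sigma\to0}\frac{W^{se}(\sigma)}{\rho(\sigma)}=\frac{\Lambda}{1-\alpha}.
\]
\end{thm}

The intuition is as follows. If war is rare, the transfer must stay roughly between $h(\theta)$ and $h(\theta)+c$. As the rebels grow stronger, the government's share must therefore fall through every level in $[\beta_R^-,\beta_G^+]$, and it must pass the level $\beta$ at a shock in $A(\beta)$. Wherever the transfer responds to the shock, both groups gain from shading their claims. A payment cannot deter both, because a fine on one is a reward to the other. Only a risk of war can do so. Raising the transfer by one unit near $\theta$ turns out to require a probability of war of $\rho(\sigma)f(\theta)/c$. The best protocol makes each concession at the least likely shock at which it can be made, and this gives \eqref{eq:Lambda}.

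The protocol which approaches the bound has a simple form. The government makes an offer. The rebels may take it, or may hold out for more at a risk that the talks collapse. This risk jumps upwards as soon as they hold out, and then grows with their demand, as in the brinkmanship of \citet{schelling}. The schedule of risks is chosen so that the government wants to make an offer which the rebels almost always take.

In Taylor's specification the constant has a closed form.

\begin{cor}\label{cor:logit}
Suppose that the contest is logit, $\alpha>1/2$, and $\theta$ is uniform on $[-a,a]$. Set $\Lambda=0$ when a peace-guaranteeing transfer exists. Then
\[
\Lambda=\frac{(\beta_G^+-\beta_R^-)^+}{2a}=\frac1{2a}\left(\frac{\alpha\sinh a}{\cosh a+\cosh(y_G-y_R)}-(1-\alpha)\right)^+ .
\]
As $a$ grows, $\Lambda$ is zero up to a critical value, rises to a single peak, and then falls towards zero.
\end{cor}

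Of two countries beyond the peak, the one with \emph{more} uncertain armaments thus has the lower least probability of war, once $\sigma$ is small enough. The total concession required is bounded, while a wider range of shocks makes it less likely that the groups find themselves where a concession is at stake.

\subsection{Public Inspection versus Private Intelligence}\label{sec:public}
Now suppose that an inspector publishes $s$, so that the transfer can be indexed to it.

\begin{prop}\label{prop:public}
Suppose that Assumptions \ref{ass:shock} and \ref{ass:noise} hold and that $s$ is public. For all small $\sigma$, a self-enforcing treaty indexed to $s$ has an equilibrium in which the probability of war is at most $T\big(c/(2\sigma\max h')\big)$. With standard normal noise and a logit contest, this is at most $\exp\big(-2c^2/(\alpha\sigma)^2\big)$.
\end{prop}

The government knows no more here than in Theorem~\ref{thm:main}. The difference is that nobody has to be induced to report anything. War then requires a measurement error comparable to the whole cost of fighting.

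\subsection{Small Estimation Errors Require Little War}\label{sec:robust}
We now drop Assumptions \ref{ass:shock} and \ref{ass:noise}. The groups observe signals $s_R$ and $s_G$ in standard Borel spaces, and $(\theta,s_R,s_G)$ has any commonly known distribution. Signals may carry information about the other group's beliefs and mistakes. Let
\[
X=\E[h(\theta)\mid s_R,s_G],\qquad X_i=\E[h(\theta)\mid s_i],\qquad \err=\E|X-X_R|+\E|X-X_G|.
\]
So $\err$ measures how far the groups' estimates would move if they pooled what they know.

\begin{thm}\label{thm:robust}
\begin{enumerate}
\item[(i)] If the rebels' signal reveals $\theta$, then $W^{se}\le3\err/(1-\alpha)$.
\item[(ii)] If both signals take finitely many values, then $W^*\le K(\alpha)\,\err$, where $K(\alpha)$ depends only on $\alpha$.
\end{enumerate}
\end{thm}

The linear order in (i) cannot be improved. With Laplace noise in Theorem~\ref{thm:main}, $W^*$ is of order $\sigma$ and $\err=O(\sigma)$. The constant in (ii) is exponential in $1/(1-\alpha)$, and we have not tried to optimise it. It does not depend on the number of signals or on their distribution.

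Part (i) uses a single protocol for all distributions. The government names an offer, and a mediator adds a bonus drawn uniformly from $[0,c/2]$. The bonus caps the government's surplus in each state, and the government can approach the cap only by keeping the peace.

Without the bonus the linear bound fails. Suppose that the government is uninformed, and that $h(\theta)$ is $x+2pc$ with small probability $p$ and $x$ otherwise. Offering $x$ gives it surplus $(1-p)c$, while offering $x+2pc$ gives only $c-2pc(1-p)$. War therefore has probability $p$, although $\err\le4cp^2$.

In part (ii) the difficulty is contagion. Each group fears that the other agrees only when the terms are wrong, and a few mistaken types could lead many others to harden their demands. The proof constructs an equilibrium in which this spreads to a set of probability $O(\err)$ at most.

\subsubsection*{Policy Implications}
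When the rebels know their strength and intelligence is precise, the results rank two forms of outside help. Enforcing settlements which the groups could refuse to negotiate removes only a vanishing fraction of the wars that good mediation leaves. With normal noise, publishing an equally accurate inspection removes almost all of them. Theorem~\ref{thm:robust} adds that ignorance which both groups share does not by itself force war. When they can renegotiate, monitoring should be aimed at what one of them knows and the other does not.

\section{Conclusion}\label{sec:conclusion}
We have found the least probability of war, to first order, when informed rebels negotiate with a government that has precise private intelligence. It is the product of a term that depends only on the noise and a term built from the gap between the transfers that the two groups would always accept. We have also bounded it linearly in estimation error for general information.

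Three questions remain open. We do not determine $W^*$ at a fixed noise level. We do not obtain the sharp constant when the rebels' information is noisy too. Nor do we know whether part (ii) of Theorem~\ref{thm:robust} holds without enforcement.

\appendix
\section{Appendix}
\subsection{Proofs for Section \ref{sec:main}}
Throughout, $C$ denotes a finite constant which does not depend on $\sigma$ or $s$ and may change from line to line. Let $g_\sigma(y)=g(y/\sigma)/\sigma$. The signal has density $D(s)=\int_\Theta f(\theta)g_\sigma(\theta-s)\,d\theta$. We write $\E_s$ and $\Prob_s$ for conditioning on $s$, and $\hat s$ for the point of $\Theta$ nearest to $s$.

We use standard properties of log-concave densities. The function $\psi$ is nondecreasing, as is $\Prob(Z\le z)/g(z)$. The functions $T(z)/g(z)$ and $\E[Z-z\mid Z>z]$ are nonincreasing. Also $g$ is absolutely continuous, $g'$ and $zg'$ are integrable, and $\int zg'(z)\,dz=-1$.

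\begin{lemma}\label{lem:noise}
(a) The ratio $\rho(y)/y$ is nondecreasing. As $y\to0$, $\psi(k(y))\sim y/\rho(y)$ and $\rho(vy)\sim v\rho(y)$ for each $v>0$.

(b) For all $s\in\R$, $\E_s|\theta-\hat s|\le C\sigma$.
\end{lemma}

\begin{proof}
(a) We have $\rho(y)/y=T(k(y))/g(k(y))$, and $k(y)$ increases to infinity as $y$ decreases to zero. Together with Assumption~\ref{ass:noise}, this gives the first two claims. The third follows by integrating $d\log\rho/d\log y=g/(\psi T)$, which holds almost everywhere and tends to $1$.

(b) The posterior density is at most $\max f/\min f$ times the posterior density under a uniform prior, so we may take $f$ constant. If $\theta>\hat s$ is possible, then $z_0=(\hat s-s)/\sigma\ge0$. Conditional on this event, $(\theta-\hat s)/\sigma$ has density proportional to $g(z_0+y)$ on an interval starting at $0$. The ratio $g(z_0+y)/g(y)$ is nonincreasing, so the conditional mean is at most $\E[Z\mid Z>0]$. The event $\theta<\hat s$ is symmetric.
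\end{proof}

\subsubsection{Proof of Theorem \ref{thm:main}: the Lower Bound}
Take a sequence $\sigma\to0$ and, for each $\sigma$, an equilibrium of some protocol with probability of war $W$. We show that $\liminf W/\rho(\sigma)\ge\Lambda/c$. Since $\rho(\sigma)\to0$, we may assume that $W\to0$.

Let $w(\theta,s)$ be the equilibrium probability of war and $u(\theta,s)$ the rebels' expected payoff. The government's payoff is $1-\ell$, where $\ell=u+cw$. All three functions take values in $[0,1]$. Define
\begin{align*}
U(\theta)&=\sup_{\theta'}\int\big[u(\theta',s)+w(\theta',s)(h(\theta)-h(\theta'))\big]g_\sigma(\theta-s)\,ds,\\
L(s)&=\inf_{s'}\int\ell(\theta,s')f(\theta)g_\sigma(\theta-s)\,d\theta .
\end{align*}
Any type can imitate any other. So for almost every type the supremum is attained at $\theta'=\theta$ and the infimum at $s'=s$. Each group can also ensure war, so almost everywhere
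\begin{equation}\label{eq:IR}
U(\theta)\ge h(\theta),\qquad L(s)\le\int(h(\theta)+c)f(\theta)g_\sigma(\theta-s)\,d\theta .
\end{equation}
For fixed $\sigma$, the two objectives are differentiable in the true type with uniformly bounded derivatives, because $g'$ is integrable. Hence $U$ and $L$ are Lipschitz, and the envelope theorem \citep{ms} gives, almost everywhere,
\begin{align}
U'(\theta)&=h'(\theta)\int w(\theta,s)g_\sigma(\theta-s)\,ds+\int u(\theta,s)g_\sigma'(\theta-s)\,ds,\label{eq:envR}\\
L'(s)&=-\int\ell(\theta,s)f(\theta)g_\sigma'(\theta-s)\,d\theta.\label{eq:envG}
\end{align}

Below, double integrals are over $(\theta,z)\in\Theta\times\R$, with $u$, $w$ and $\ell$ evaluated at $(\theta,\theta-\sigma z)$. Thus $W=\iint f(\theta)\,w\,g(z)$. A \emph{test function} is a continuous function on $\R$ with compact support in the interior of $\Theta$.

The first step shows that, on average, payoffs cannot depend on the discrepancy between the two signals. This rules out using bets between the groups in place of war.

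\begin{lemma}\label{lem:bets}
For every test function $\chi$ and every $r\in L^1(\R)$,
\begin{align}
\int(\chi/f)\,L&=\int\chi U+o(1),\label{eq:LU}\\
\iint\chi(\theta)\,u\,r(z)&=\Big(\int r\Big)\int\chi U+o(1).\label{eq:bets}
\end{align}
If $\chi\ge0$, then also
\begin{equation}\label{eq:band}
\int\chi h\le\int\chi U\le\int\chi\,(h+c)+o(1).
\end{equation}
\end{lemma}

\begin{proof}
By linearity we may take $\chi\ge0$. Put $\kappa=\chi/f$ and $B(r)=\iint\chi(\theta)\,u\,r(z)$, so that $B(g)=\int\chi U$. Fix $y\in\R$. Dominated convergence and $W\to0$ give
\begin{equation}\label{eq:shiftL}
\int\kappa(s)L(s+\sigma y)\,ds=\iint\kappa(\theta-\sigma z-\sigma y)f(\theta)\,\ell\,g(z)=B(g)+o(1).
\end{equation}
The case $y=0$ is \eqref{eq:LU}. Combining it with \eqref{eq:IR} gives \eqref{eq:band}.

Rebels of type $\theta-\sigma y$ can imitate type $\theta$. So, on the support of $\chi$ and for small $\sigma$,
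\[
U(\theta-\sigma y)\ge\int u(\theta,\theta-\sigma z)g(z-y)\,dz-C\sigma|y|.
\]
Multiplying by $\chi(\theta)$ and integrating gives $B(g(\cdot-y))\le B(g)+o(1)$.

A government of type $s+\sigma y$ can imitate type $s$. So the left side of \eqref{eq:shiftL} is at most
\[
\iint\kappa(\theta-\sigma z)f(\theta)\,\ell\,g(z-y)=B(g(\cdot-y))+c\iint\chi(\theta)\,w\,g(z-y)+o(1).
\]
For every $n$, the last integral is at most $CnW+C\int(g(z-y)-ng(z))^+dz$. It therefore tends to zero, since $W\to0$ and $g>0$. We conclude that $B(g(\cdot-y))=B(g)+o(1)$.

So \eqref{eq:bets} holds for every linear combination of translates of $g$. By Wiener's theorem, the translates of an integrable function whose Fourier transform has no real zero span a dense subspace of $L^1(\R)$ \citep[Theorem 9.5]{rudin}. Both $|B(r)|$ and $|B(g)\int r|$ are at most $\|\chi\|_1\|r\|_1$ for every $\sigma$. Hence \eqref{eq:bets} holds for all $r$.
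\end{proof}

\begin{lemma}\label{lem:slope}
For every continuously differentiable test function $\Phi$ with $0\le\Phi\le f$,
\[
-\int\Phi'U\le(c+o(1))\frac{W}{\rho(\sigma)}+o(1).
\]
\end{lemma}

\begin{proof}
Let $\phi=\Phi/f$. Multiply \eqref{eq:envR} by $\Phi(\theta)$ and \eqref{eq:envG} by $\phi(s)$, integrate by parts, and add:
\[
-\int\Phi'U-\int\phi'L=\iint f(\theta)\,u\,\frac{\phi(\theta)-\phi(\theta-\sigma z)}{\sigma}\,g'(z)+\frac c\sigma\,\E[\phi(s)\,w\,\psi(Z)]+O(W).
\]
By dominated convergence, the double integral equals $\iint f(\theta)\phi'(\theta)\,u\,zg'(z)+o(1)$. By \eqref{eq:bets}, this is $-\int f\phi'U+o(1)$. By \eqref{eq:LU}, so is $-\int\phi'L$. These terms cancel, leaving
\[
-\int\Phi'U=\frac c\sigma\,\E[\phi(s)\,w\,\psi(Z)]+o(1).
\]
Let $k=k(\sigma)$. Since $\psi$ is nondecreasing, $\psi(k)\ge0$, and $\phi,w\in[0,1]$,
\[
\E[\phi(s)\,w\,\psi(Z)]\le\psi(k)W+\E[(\psi(Z)-\psi(k))\ind_{Z>k}]=\psi(k)W+\sigma-\psi(k)\rho(\sigma).
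\]
The claim follows from $\psi(k)\sim\sigma/\rho(\sigma)$.
\end{proof}

It remains to choose $\Phi$. Let $N(y)$ be the measure of the set of $\beta\in[\beta_R^-,\beta_G^+]$ for which $\min_{A(\beta)}f>y$. Then $N$ is nonincreasing and $\Lambda=\int_0^\infty N(y)\,dy$. As $\beta$ varies, $h(A(\beta))=[\alpha-\beta,1-\beta]$ runs through all closed subintervals of $h(\Theta)$ of length $c$. Hence
\[
N(y)=\sum_I\big(|h(I)|-c\big),
\]
where $I$ runs over the finitely many components of $\{f>y\}$ whose image $h(I)$ has length greater than $c$.

Fix $\zeta>0$ and consider these components at the levels $y=\zeta,2\zeta,\dots$. For each of them take a smooth function $\chi_I$, compactly supported in the interior of $I$, which rises from $0$ to $1$ near the left end, stays at $1$, and falls to $0$ near the right end. By \eqref{eq:band},
\[
-\int\chi_I'U\ge\int(\chi_I')^-h-\int(\chi_I')^+(h+c)-o(1).
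\]
By making the transitions close enough to the ends, we bring the difference of integrals as close as we like to $|h(I)|-c$.

Let $\Phi=\zeta\sum\chi_I$, summing over levels and components. A point $\theta$ is counted at most once for each level below $f(\theta)$, so $\Phi\le f$. Lemma~\ref{lem:slope} gives $\liminf cW/\rho(\sigma)\ge\zeta\sum_{j\ge1}N(j\zeta)$. The right side tends to $\Lambda$ as $\zeta\to0$. \qed

\subsubsection{Proof of Theorem \ref{thm:main}: the Upper Bound}
We first choose how the transfer should depend on the shock.

\begin{lemma}\label{lem:schedule}
For every $\zeta>0$ there is a continuously differentiable function $t$ on $\Theta$ with $t'>0$, $h<t<h+c$ and $\int ft'\le\Lambda+\zeta$.
\end{lemma}

\begin{proof}
Divide $[h(\underline a)+c,h(\overline a)]$ by equally spaced points $\tau_0<\dots<\tau_n$, with spacing $\Delta<c$. Let $J_j=\{\theta:\tau_j-c<h(\theta)<\tau_{j-1}\}$ for $1\le j\le n$. Choose a smooth nondecreasing $\chi_j$ which rises from $0$ to $1$ inside $J_j$, with $\int f\chi_j'\le\inf_{J_j}f+\Delta$. Put $t_0=\tau_0+\Delta\sum_j\chi_j$.

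Since $\chi_j(\theta)=1$ whenever $\tau_{j-1}\le h(\theta)$, we have $t_0\ge h$. Since $\chi_j(\theta)=0$ whenever $\tau_j\ge h(\theta)+c$, we have $t_0\le h+c$. Uniform continuity of $f\circ h^{-1}$ gives $\Delta\sum_j\inf_{J_j}f\to\Lambda$ as $\Delta\to0$. Now take $t=(1-\gamma)t_0+\gamma(h+c/2)$ with $\Delta$ and $\gamma>0$ small.
\end{proof}

Fix such a $t$. It suffices to construct a self-enforcing protocol, and an equilibrium for each small $\sigma$, with $\limsup\Prob(\text{war})/\rho(\sigma)\le c^{-1}\int ft'$.

\vspace{1ex}\noindent\emph{The protocol.} Let $V=h+c-t$, and choose $\delta>0$ with $\delta\le V\le c-\delta$. Choose $b$ so large that $|V'|\le bh'$ and $(c/b)e^{1/b}<\delta$. For $m\in\Theta$ and $y\ge0$, define
\[
\Gamma_m(y)=(V(m)-\delta-by)^+,\qquad cS_m'=-(S_m+\Gamma_m),\quad S_m(0)=c-V(m),\qquad q_m=-S_m'.
\]
Because $\Gamma_m\le c$ and $\Gamma_m$ vanishes beyond $c/b$,
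\[
e^{y/c}S_m(y)=S_m(0)-\frac1c\int_0^ye^{v/c}\Gamma_m(v)\,dv\ge\delta-\frac cb e^{1/b}>0 .
\]
So $q_m=(S_m+\Gamma_m)/c$ is positive and decreasing. Moreover $q_m(0)=1-\delta/c$, and $q_m$ has Lipschitz constant at most $(1+b)/c$.

The government announces $m\in\Theta$, and the rebels reply publicly with $r\in[m,\overline a]$.
\begin{itemize}
\item If $r=m$, the mediator proposes the transfer $t(m)$.
\item If $r>m$, let $y=h(r)-h(m)$. With probability $q_m(y)$ the mediator proposes $h(r)+S_m(y)/q_m(y)$, which lies in $[h(r),h(r)+c]\subset[0,1]$. Otherwise the talks collapse and the proposed transfer is zero.
\end{itemize}
Each group then accepts or fights.

\vspace{1ex}\noindent\emph{The rebels' incentives.} Suppose that the government always accepts. The rebels accept exactly when the transfer is at least $h(\theta)$, so a collapse leads to war. Extend $S_m$ to $y<0$ by $S_m(y)=S_m(0)-y$. The extended function is convex and positive.

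Suppose that the rebels reply $r>m$ and accept the nonzero proposal. Their expected surplus is then the tangent to $S_m$ at $h(r)-h(m)$, evaluated at $y=h(\theta)-h(m)$. The reply $r=m$ gives the supporting line $S_m(0)-y$, and fighting gives zero. None of these exceeds $S_m(y)$, and the reply $r=\max\{\theta,m\}$ attains it. This reply is therefore optimal, whatever the rebels believe about $s$.

\vspace{1ex}\noindent\emph{The government's incentives.} If the government announces $m$ and always accepts, its surplus in state $\theta$ is $V(\theta)-\mathcal R(m,\theta)$, where
\[
\mathcal R(m,\theta)=\begin{cases}t(m)-t(\theta),&\theta\le m,\\ V(\theta)-\Gamma_m(h(\theta)-h(m)),&\theta>m.\end{cases}
\]
The second line uses $cq_m-S_m=\Gamma_m$. As $V+bh$ is nondecreasing, $\mathcal R(m,\theta)$ is nonincreasing in $m$ on $m<\theta$, and there it lies in $[\delta,c]$.

The function $\E_s\mathcal R(m,\theta)$ is continuous in $m$, so it has a measurable minimiser $m(s)$. By Lemma~\ref{lem:noise}(b) and Markov's inequality, the choice $m=\min\{\hat s+\sqrt\sigma,\overline a\}$ gives $\E_s\mathcal R\le C\sqrt\sigma$. Also $\mathcal R\ge\delta\ind_{\theta>m}$ and $\mathcal R\ge|\theta-m|/C$. Hence, for all $s$,
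\begin{equation}\label{eq:close}
\Prob_s(\theta>m(s))\le C\sqrt\sigma,\qquad \E_s|\theta-m(s)|\le C\sqrt\sigma .
\end{equation}

We must also consider plans in which the government fights. After a reply $r>m$ it knows that $\theta=r$, and the proposal is at most $h(r)+c$, so fighting gains nothing. A plan which announces any $m$ and fights after the reply $r=m$ yields at most $\E_s[(V-\delta)\ind_{\theta>m}]\le\E_sV-\delta$. For small $\sigma$ this is less than $\E_sV-C\sqrt\sigma$. So announcing $m(s)$ and always accepting is optimal, and we have an equilibrium.

\vspace{1ex}\noindent\emph{The probability of war.} Fix $s$, and write $m=m(s)$ and $z=(m-s)/\sigma$. If $m=\overline a$ there is no war, so suppose that $m<\overline a$. For $m'>m$, the properties of $\mathcal R$ give
\[
\mathcal R(m',\theta)-\mathcal R(m,\theta)\le t(m')-t(m)-\delta\ind_{m<\theta\le m'} .
\]
The left side has nonnegative conditional expectation. Letting $m'\downarrow m$ shows that the posterior density at $m$ is at most $t'(m)/\delta$. Equivalently,
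\begin{equation}\label{eq:foc}
g(z)\le y_s:=\frac{\sigma D(s)\,t'(m)}{\delta f(m)}\le C\sigma .
\end{equation}
If $z<0$, then $\Prob_s(\theta\le m)\le C\,\Prob(Z\le z)/D(s)\le Cg(z)/D(s)\le C\sigma$, which contradicts \eqref{eq:close} for small $\sigma$. So $z\ge0$, and \eqref{eq:foc} gives $T(z)\le\rho(y_s)$.

War occurs only if $\theta>m$, and then with probability at most $\delta/c+C(\theta-m)$. Since $f$ is Lipschitz and $\E[Z-z\mid Z>z]\le C$,
\[
\Prob_s(\text{war})\le\Big(\frac{\delta f(m)}c+C\sigma\Big)\frac{T(z)}{D(s)}\le\Big(\frac{t'(m)}c+C\sigma\Big)\,\sigma\,\frac{\rho(y_s)}{y_s}.
\]
By Lemma~\ref{lem:noise}(a) and \eqref{eq:foc}, $\sigma\rho(y_s)/y_s\le\rho(C\sigma)/C=(1+o(1))\rho(\sigma)$, uniformly in $s$. By \eqref{eq:close}, $\E\,t'(m(s))\to\E\,t'(\theta)=\int ft'$. Taking expectations over $s$ gives the required bound. With the lower bound and $W^*\le W^{se}$, this proves Theorem~\ref{thm:main}. \qed

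\subsubsection{Proof of Corollary \ref{cor:logit}}
\begin{proof}
Let $\kappa=\cosh(y_G-y_R)$. The gap is
\[
n(a)=\beta_G^+-\beta_R^-=h(a)-h(-a)-c=\frac{\alpha\sinh a}{\cosh a+\kappa}-c,
\]
and $f=1/(2a)$, which gives the formula. The function $n$ increases from $-c$ to $2\alpha-1>0$, and $n''$ has the sign of $\kappa^2-2-\kappa\cosh a$. The function $an'-n$ has derivative $an''$. So it starts at $c$, rises on a possibly empty interval, and then falls strictly towards $1-2\alpha<0$. It changes sign exactly once, and therefore $n(a)/a$ has a single peak. The peak is positive, because $n(a)/a$ tends to zero from above.
\end{proof}

\subsection{Proofs for Section \ref{sec:public}}
\subsubsection{Proof of Proposition \ref{prop:public}}
\begin{proof}
Propose $t=h(\hat s)+c/2$, and let the rebels accept exactly when $h(\theta)\le t$. By Lemma~\ref{lem:noise}(b), the government's surplus from accepting is
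\[
\E_s[(h(\theta)+c-t)\ind_{h(\theta)\le t}]\ge c/2-C\sigma .
\]
So it accepts when $\sigma$ is small. War then requires $\theta-\hat s>c/(2\max h')$. In that event $\hat s<\overline a$, so $s\le\hat s$ and $\sigma Z>c/(2\max h')$. For the last claim use $h'\le\alpha/4$ and $T(z)\le e^{-z^2/2}$.
\end{proof}

\subsection{Proofs for Section \ref{sec:robust}}
\subsubsection{Proof of Theorem \ref{thm:robust}(i)}
\begin{proof}
Here $X=X_R=h(\theta)$. The government names $m\in[0,\alpha]$, and the mediator proposes a transfer $t$ drawn uniformly from $[m,m+c/2]$. The rebels accept exactly when $t\ge X$, which is optimal whatever else they know. The government accepts exactly when
\[
\Pi(t)=\E[(X+c-t)\ind_{X\le t}\mid s_G]\ge0 .
\]
It chooses $m$, measurably in $s_G$, to maximise the continuous function $\int_m^{m+c/2}\Pi(t)^+dt$. This is an equilibrium.

Let $q$ be the probability of peace given $(X,s_G)$. The proposals which lead to peace form a set of measure $qc/2$ lying above $X$. So the government's expected surplus given $(X,s_G)$ is at most
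\[
\frac2c\int_0^{qc/2}(c-v)\,dv=qc-\frac{q^2c}4\le\frac{3c}4-\frac c2(1-q).
\]
The government could instead name $m=X_G$ and always accept. With $y=X-X_G$, its surplus would be $3c/4+y$ for $y\le0$, $3c/4-y-y^2/c$ for $0\le y\le c/2$, and zero for $y\ge c/2$. In each case this is at least $3c/4-3|y|/2$. Comparing expectations gives $(c/2)\,\Prob(\text{war})\le3\err/2$.
\end{proof}

\subsubsection{Proof of Theorem \ref{thm:robust}(ii)}
\begin{proof}
Put $\eta=|X-X_R|+|X-X_G|$, so that $\E\eta=\err$. Let $\lambda=4/c$, $\gamma=c/32$ and $\omega=e^{-2\lambda}/10$. Fix $\nu\in(0,1]$.

\vspace{1ex}\noindent\emph{The protocol.} Let $H(d)$ equal $0$ for $d\le0$, $d^2/(2\nu)$ for $0\le d\le\nu$, and $d-\nu/2$ for $d\ge\nu$. Simultaneously, the rebels demand $m_R\in[0,\infty]$ and the government offers $m_G\in[-\infty,1]$. With $d=m_R-m_G$, peace is imposed with probability $Q=e^{-\lambda H(d)}$, and otherwise there is war. The transfer $t$ is the point of $[0,1]$ nearest to $(m_R+m_G)/2$. An infinite message gives $Q=0$, so each group can ensure war.

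Given both signals, the surpluses are $Q(t-X)$ and $Q(X+c-t)$. They are continuous on the compact space of messages. The map $(X,m_R,m_G)\mapsto(\alpha-X,1-m_G,1-m_R)$ exchanges the roles of the groups.

\vspace{1ex}\noindent\emph{A large core of types.} First delete every type of either group which assigns probability greater than $\omega$ to $\{\eta>\gamma\}$. By Markov's inequality, the probabilities of these types sum to $M_0\le2\err/(\gamma\omega)$. Then delete, one at a time, any type which assigns probability less than $1/3$ to the opponent's remaining types. Let $M_1$ be the sum of the probabilities of the types deleted in this second phase. Call the types which survive the \emph{core}.

Consider the event that both realised types are deleted, the later one in the second phase. Counting by the later type shows that its probability is at least $2M_1/3$. Counting by the earlier type shows that it is at most $M_0+M_1/3$. Hence $M_1\le3M_0$, and
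\begin{equation}\label{eq:core}
\Prob(\text{some group's type is outside the core})\le\frac{8\err}{\gamma\omega}.
\end{equation}

\vspace{1ex}\noindent\emph{An equilibrium in which the core is moderate.} Restrict core rebel types to $m_R\le X_R+2$ and core government types to $m_G\ge X_G+c-2$. Treat each type as a separate player. A game with finitely many players, compact metric action sets and continuous payoffs has a mixed equilibrium \citep{glicksberg}. Fix one. We claim that it remains an equilibrium when the restrictions are lifted. By symmetry it suffices to show that the payoff of a core rebel type is decreasing in $m_R$ on $[X_R+2,\infty)$.

In this range $d\ge1\ge\nu$. Opponents with $m_G=-\infty$ contribute nothing. For the others put $v=(m_R+m_G)/2-X$. The right derivative of $Q(t-X)$ in $m_R$ is at most
\[
Q\big[\tfrac12-\lambda(t-X)\big]=\tfrac12e^{\lambda\nu/2-2\lambda(m_R-X_R)}\cdot e^{2\lambda(X-X_R)}J,\qquad J=e^{2\lambda v}\big[1-2\lambda(t-X)\big].
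\]
Note that $t-X\ge\min\{v,c\}$. If $v\ge c/4$, then $J\le-e^2$. Otherwise $J\le e^{2\lambda v}(1-2\lambda v)\le1$.

If $\eta\le\gamma$ and the government's type is in the core, then $v\ge(c-\gamma)/2\ge c/4$. This event has conditional probability at least $1/3-\omega$. The weight $e^{2\lambda(X-X_R)}$ lies in $[e^{-1/4},e^{1/4}]$ when $\eta\le\gamma$, and it never exceeds $e^{2\lambda}$. So the conditional expectation of $e^{2\lambda(X-X_R)}J$ is at most
\[
-e^{7/4}\big(\tfrac13-\omega\big)+e^{1/4}+e^{2\lambda}\omega<0 .
\]
This proves the claim.

\vspace{1ex}\noindent\emph{Moderate messages are close together.} Consider the deviation in which group $i$ replaces each finite message $m_i$ by $m_i+\zeta\Delta_i$, where $\Delta_i=X_i+c/2-m_i$ and $0\le\zeta\le1/2$. It is feasible because $X_i+c/2\in[0,1]$. In equilibrium, the right derivative of each group's expected surplus at $\zeta=0$ is nonpositive. We may differentiate under the expectation, because $Q$ decays exponentially in $|m_i|$ and so the difference quotients are uniformly bounded.

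If either message is infinite, both derivatives are zero, and we set $Qd^+=0$. For finite messages the two derivatives sum to
\[
\Sigma=Q\big[\dot t(\Delta_R)-\dot t(\Delta_G)\big]+\lambda QH'(d)\big[(X+c-t)\Delta_G-(t-X)\Delta_R\big].
\]
Here $\dot t(\Delta)$ is the one-sided derivative of the transfer when one message moves at rate $\Delta$. It is nondecreasing in $\Delta$ with Lipschitz constant $1/2$. Since $\Delta_G-\Delta_R\le d+\eta$, the first bracket is at least $-(d^++\eta)/2$.

For the second bracket, let $\mu=(m_R+m_G)/2-X-c/2$. Then
\[
\Delta_R=-\mu-d/2+(X_R-X),\qquad \Delta_G=-\mu+d/2+(X_G-X).
\]
So the second bracket is at least $cd/2+2(t-X-c/2)\mu-\eta$. The middle term is nonnegative, because projection onto $[0,1]$ is monotone and fixes $X+c/2$. Using $0\le H'\le1$, $H'(d)d\ge d^+-\nu$ and $\lambda c=4$, we obtain
\[
\Sigma\ge\tfrac32Qd^+-2\nu-\big(\lambda+\tfrac12\big)\eta .
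\]
Since $\E\Sigma\le0$, it follows that $\E[Qd^+]\le(\lambda+1)\err+2\nu$.

When both types are in the core, $d\le5$, and so $1-Q\le\lambda d^+\le\lambda e^{5\lambda}Qd^+$. Together with \eqref{eq:core}, this gives
\[
W^*\le\frac{8\err}{\gamma\omega}+\lambda e^{5\lambda}\big((\lambda+1)\err+2\nu\big).
\]
Let $\nu\to0$. The constants $\lambda$, $\gamma$ and $\omega$ depend only on $\alpha$.
\end{proof}

\end{document}
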